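# The Reach of Gaussian Inference for Extremal Quantiles under Two-Way Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Kato and Sasaki (2024) give conditions under which an intermediate-order sample quantile of two-way clustered data is asymptotically Gaussian. We determine how far this conclusion can be extended by any choice of estimator and standard error. We assume a locally smooth tail, a consistency condition and a negligible row–column interaction, and we require procedures to remain valid under small local perturbations. The sample quantile then attains the local minimax rate. An asymptotically Gaussian $t$-statistic with a standard error of that order exists if and only if a Lindeberg condition holds. We evaluate the condition in the two normal designs that those authors simulate, with comparable numbers of rows and columns. In the additive design, Gaussian inference at the optimal rate is possible at all intermediate orders if and only if neither intraclass correlation exceeds $\sqrt5-2$. In the multiplicative design, with $N$ rows and quantile level $N^{-\kappa}$, $0<\kappa<2$, it is possible if and only if $\kappa\le\sqrt2$.

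## 1 Introduction

Tail quantiles are standard measures of economic risk, with growth-at-risk (Adrian, Boyarchenko and Giannone, 2019) a leading example. Because tail observations are scarce, researchers often pool them across units and periods. The pooled observations are dependent, and a few fragile units or bad periods may supply a sizable share of them.

Chernozhukov (2005) develops the asymptotic theory of regression quantiles in the tails. Inference under two-way clustering is studied by Cameron, Gelbach and Miller (2011), Davezies, D'Haultfœuille and Guyonvarch (2021) and, for regression quantiles at fixed levels, Hounyo and Lin (2026). Menzel (2021) shows that row–column interactions can make limits non-Gaussian. Chiang, Kato and Sasaki (2024; henceforth CKS) join the two literatures. Under their assumptions the interaction disappears in the tail, and intermediate-order sample quantiles have Gaussian limits.

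We ask how much of this survives when the assumptions are weakened and the researcher may use any method. A non-Gaussian limit for the sample quantile would not settle the question, since one could trim influential clusters, correct for bias, randomize, or studentize differently. We show that none of these helps. Under the conditions in the abstract, either the sample quantile with a two-way standard error is already asymptotically standard normal, or no $t$-statistic is locally uniformly Gaussian with a standard error of the optimal order.

The second case occurs in both simulation designs of CKS, and we locate it when the two panel dimensions are comparable. In the additive design, Gaussian inference can be lost and then regained as the quantile moves further into the tail. For that design we also show that the failure occurs at fixed distributions, arbitrarily close to the normal one.

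The closest results are of two kinds. Giné, Götze and Mason (1997), and Chiang, Sasaki and Wang (2023) for one-way clustering, give necessary and sufficient conditions for the *conventional* $t$-statistic to be asymptotically normal. Our necessity result covers every $t$-statistic. Menzel (2021), Kojevnikov and Song (2023) and Hounyo, Lin, Song and Wang (2026) prove impossibility results over classes of clustered distributions. The last of these shows that intervals for a two-way clustered mean with uniformly exact coverage over a moment class have diverging relative length. That bound applies to all intervals, whereas ours concerns Gaussian ones. However, it requires validity over the whole class. Ours requires validity only near one given process, and it identifies exactly which processes cause the loss.

Several of our tools have earlier sources. The scale that defines the optimal rate is a two-way version of the function that Klass (1980) uses to approximate mean absolute deviations of sums. Deducing impossibility from transforms in a limit experiment follows Hirano and Porter (2012); see also Bei and Navjeevan (2026). Their limit experiments are Gaussian, while ours is Poisson. Transitions from Gaussian to stable fluctuations are known for sums of random exponentials (Bovier, Kurkova and Löwe, 2002; Ben Arous, Bogachev and Molchanov, 2005). The additive design is an instance of the nonhierarchical random energy model of Bolthausen and Kistler (2006).

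Section 2 presents the lower bounds, their converse and the two examples. Section 3 extends the lower bounds to quantile regression. Section 4 concludes. The proofs are in the appendices.

## 2 Extremal Quantiles

### 2.1 The Setup and Estimation

We observe
$$Y_{it}=\Psi(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad 1\le i\le N,\quad 1\le t\le T,$$
where $(\alpha_i)$, $(\gamma_t)$ and $(\varepsilon_{it})$ are mutually independent i.i.d. families. Limits are taken along a sequence with
$$N,T\to\infty,\qquad \tau\to0,\qquad k\equiv NT\tau\to\infty .$$
The data-generating process $P$ may change along the sequence.

Let $F$ be the distribution function of $Y_{it}$, assumed continuous, and let $\beta$ be its $\tau$-quantile. Define
$$S(y)=\sum_{i,t}1\{Y_{it}\le y\},\qquad \hat\beta(u)=\inf\{y:S(y)\ge NTu\},\qquad \hat\beta=\hat\beta(\tau).$$
The conditional tail probability of a cell, and the expected numbers of tail observations in a row and a column, are
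$$p_{it}=F(\beta\mid\alpha_i,\gamma_t),\qquad R_i=T\,F(\beta\mid\alpha_i),\qquad C_t=N\,F(\beta\mid\gamma_t).$$
Thus $ER=k/N$ and $EC=k/T$. We drop subscripts inside expectations and write $E[X;\mathcal A]=E[X1_{\mathcal A}]$.

Let $\ell(x)=\min(x^2,|x|)$, and let $s\ge\sqrt k$ be the unique solution of
$$\frac{k}{s^2}+N\,E\,\ell\!\left(\frac{R-ER}{s}\right)+T\,E\,\ell\!\left(\frac{C-EC}{s}\right)=1.\tag{2.1}$$
Set $x_i=(R_i-ER)/s$ and $w_t=(C_t-EC)/s$. Since $\ell(x)\le x^2$,
$$s^2\le k+N\operatorname{Var}R+T\operatorname{Var}C\sim\operatorname{Var}S(\beta).$$
CKS normalize by the standard deviation of $S(\beta)$. The scale $s$ can be much smaller, because it discounts clusters that are too rare to appear in a typical sample.

### 2.2 Lower Bounds for the Extremal Quantiles

When $F$ has a density $f$ with $f(\beta)>0$, put
$$b=\frac{\tau}{f(\beta)},\qquad r=\frac{s}{NTf(\beta)}=\frac{bs}{k}.$$

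**Assumption 2.1.** The laws $F$, $F(\cdot\mid\alpha)$ and $F(\cdot\mid\gamma)$ have densities, and $f(\beta)>0$. There is a constant $C_0$ such that, for every sequence $y$ with $y-\beta=o(b)$:

(i) $f(y)/f(\beta)\to1$;

(ii) eventually $f(y\mid\alpha)\le C_0\{F(y\mid\alpha)+\tau\}/b$ for all $\alpha$, and likewise for $\gamma$.

**Assumption 2.2.** (i) $s=o(k)$. (ii) $NT\,Ep^2=o(s^2)$.

Assumption 2.1(i) follows from the regular variation of the quantile density that CKS assume. Part (ii) follows from their bounds $f(y\mid\alpha)=O(f(y))$ and $f(y\mid\gamma)=O(f(y))$, read uniformly in the latent effects. Unlike those uniform bounds, it admits normal effects. Assumption 2.2(i) is a consistency condition, and part (ii) makes the interaction negligible. Both follow from Assumption 2.2 of CKS and the bounds on $s$ above. We impose no Lyapunov condition.

A lower bound needs more than one candidate process. Fix $\delta\in(0,1/2]$, which may be arbitrarily small. A sequence $P^*$ is a **$\delta$-perturbation** of $P$ if, at each sample size, it is obtained in one of three ways.

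- **(R)** The law of $\alpha_i$ is multiplied by $1+g(\alpha_i)$, where $Eg=0$, $|g|\le\delta$ and $NEg^2\le\delta^2$.
- **(C)** The same is done to the law of $\gamma_t$, with $T$ in place of $N$.
- **(E)** The law of $Y_{it}$ given $(\alpha_i,\gamma_t)$ is multiplied by $1+ck^{-1/2}(1\{Y_{it}\le\beta\}-p_{it})$, where $|c|\le\delta$.

Each perturbation is again two-way clustered, and $P$ itself is one of them. We write $F^*$ and $\beta^*$ for the perturbed distribution function and $\tau$-quantile. Below, $\tilde\beta$ is an arbitrary estimator and $\tilde r$ is an arbitrary standard error, positive with probability tending to one. Both may be randomized and may use knowledge of $P$.

**Theorem 2.1.**

(i) *Under Assumptions 2.1 and 2.2(i), $\hat\beta-\beta^*=O_p(r)$ under every $\delta$-perturbation.*

(ii) *Under Assumptions 2.1 and 2.2, for every $\tilde\beta$ there is a $\delta$-perturbation with*
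$$\liminf P^*\big(|\tilde\beta-\beta^*|\ge\delta r/14\big)\ge1/4 .$$

(iii) *If instead $\liminf s/k>0$, then for every $\tilde\beta$ there is a $\delta$-perturbation under which $F^*(\tilde\beta)/\tau$ does not converge in probability to one.*

Hence $r$ is the local minimax rate. Whether Gaussian inference is possible at this rate depends on
$$L(\epsilon)=N\,E[|x|;|x|>\epsilon]+T\,E[|w|;|w|>\epsilon].$$
Call a sequence of random variables *asymptotically centered Gaussian* if every subsequence has a further subsequence converging in law to $N(0,v)$ for some $v\ge0$. The variance may depend on the subsequence and on the perturbation. The following is our main result.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2(i) hold and that $\liminf L(\epsilon)>0$ for some $\epsilon>0$. If $(\tilde\beta-\beta^*)/\tilde r$ is asymptotically centered Gaussian under every $\delta$-perturbation, then*
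$$\tilde r/r\xrightarrow{p}\infty\quad\text{under }P.$$

The conclusion is sharp. For any $M\to\infty$, add independent $N(0,M^2r^2)$ noise to $\hat\beta$ and take $\tilde r=Mr$. By Theorem 2.1(i), the resulting statistic is asymptotically standard normal.

The proof is in Appendix B, and its idea is as follows. Some set of cluster types is drawn only $O(1)$ times per sample and yet accounts for a fixed fraction of $s$. Multiply the probability of this set by $1+\theta$. The quantile moves by a multiple of $\theta r$, and all information about $\theta$ lies in an asymptotically Poisson count. The $t$-statistic converges to $A-\theta B$, where $B$ is proportional to the limit of $r/\tilde r$.

The moment generating function of this limit is entire in $\theta$. Gaussianity for small $\theta$ therefore forces Gaussianity for all $\theta>0$, and the variances turn out to be bounded. An outcome that is possible at $\theta=0$ retains probability at least $e^{-O(\theta)}$. If $B>0$ on that outcome, the statistic is of order $\theta$, and a Gaussian law allows this only with probability $e^{-c\theta^2}$. Hence $B=0$.

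When the Poisson mean is zero, this is the familiar problem of unseen rare events (Bahadur and Savage, 1956). The examples below involve a positive mean, so the influential clusters are observed. Exact randomized intervals for a Poisson mean exist, and the obstruction in that experiment comes from the Gaussian form of the inference.

### 2.3 Variance Estimation and the Converse

Let $S_{i\cdot}(y)$ and $S_{\cdot t}(y)$ count the observations at most $y$ in row $i$ and column $t$. Define
$$\hat s^2=\max\Big\{k,\ \sum_i\big(S_{i\cdot}(\hat\beta)-T\tau\big)^2+\sum_t\big(S_{\cdot t}(\hat\beta)-N\tau\big)^2-k\Big\},\qquad \hat r=\hat\beta\Big(\tau+\frac{\hat s}{NT}\Big)-\hat\beta .$$
This combines the variance formula of Cameron, Gelbach and Miller (2011) with the inversion of Woodruff (1952).

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, the following are equivalent.*

(a) *$L(\epsilon)\to0$ for every $\epsilon>0$.*

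(b) *Under every $\delta$-perturbation, $\hat r/r\xrightarrow{p}1$ and $(\hat\beta-\beta^*)/\hat r\xrightarrow{d}N(0,1)$.*

(c) *There are $\tilde\beta$ and $\tilde r$, with $\tilde r=O_p(r)$ under $P$, such that $(\tilde\beta-\beta^*)/\tilde r$ is asymptotically centered Gaussian under every $\delta$-perturbation.*

Statement (c) is what we mean by *Gaussian inference at the optimal rate*. One feasible procedure delivers it whenever any procedure does.

The sign of the last term in $\hat s^2$ matters, because both sums of squares already contain the idiosyncratic variance. CKS add this term. For i.i.d. data, (C.1) below shows that their $\hat\sigma^2_{NT}$ tends to $3$ while its target tends to $1$.

### 2.4 Examples

Let $\alpha_i,\gamma_t,\varepsilon_{it}$ be standard normal. After rescaling, and interchanging rows and columns if necessary, the two simulation designs of CKS are
$$\text{additive:}\quad Y_{it}=\sqrt{\rho}\,\alpha_i+\sqrt{\rho_2}\,\gamma_t+\sqrt{1-\rho-\rho_2}\,\varepsilon_{it},\qquad \rho\ge\rho_2>0,\ \ \rho+\rho_2<1;$$
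$$\text{multiplicative:}\quad Y_{it}=\alpha_i\gamma_t+\sigma\varepsilon_{it},\qquad\sigma>0 .$$
The parameters are fixed. Suppose that $T\asymp N$ and $\log(1/\tau)/\log N\to\kappa\in[0,2]$. We distinguish three phases.

- **Gaussian.** Assumptions 2.1 and 2.2 hold, and so do (a)–(c) of Theorem 2.3.
- **Stable with index $\nu\in(1,2)$.** Both assumptions hold and $\liminf L(\epsilon)>0$ for every $\epsilon>0$, so Theorem 2.2 applies. Moreover, $(\beta-\hat\beta)/r$ converges to the mean-zero stable law with Lévy density $(2-\nu)(\nu-1)y^{-\nu-1}$ on $y>0$.
- **Inconsistent.** $\liminf s/k>0$, so Theorem 2.1(iii) applies.

Define
$$\kappa_1=\frac{(1+\rho)^2}{4\rho},\qquad \kappa_2=\frac{\rho}{\big(1-\sqrt{(1-\rho)/2}\big)^2}.$$

**Theorem 2.4.** *Let $T\asymp N$.*

(i) *The additive design is Gaussian if $\kappa\le\kappa_1$ or $\kappa_2<\kappa<1/\rho$. It is stable with index $\nu=(1-\rho)/(\sqrt{\kappa\rho}-\rho)$ if $\kappa_1<\kappa<\min(\kappa_2,1/\rho)$. It is inconsistent if $\kappa>1/\rho$.*

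(ii) *In the additive design, Gaussian inference at the optimal rate is possible for every sequence with $\tau\to0$ and $NT\tau\to\infty$ if and only if $\rho\le\sqrt5-2$.*

(iii) *The multiplicative design is Gaussian if $0<\kappa\le\sqrt2$, and stable with index $\nu=4/\kappa^2$ if $\sqrt2<\kappa<2$.*

For $\sqrt5-2<\rho<1/2$ we have $\kappa_1<\kappa_2<2<1/\rho$, so there are two separate Gaussian ranges. Below $\kappa_1$, many clusters share the sampling error. Between $\kappa_1$ and $\kappa_2$, the few worst clusters dominate it. Beyond $\kappa_2$, even these are swamped by idiosyncratic noise of order $\sqrt k$.

These results mark the limits of the CKS theorem and do not contradict it. In the additive design $E[F(\beta\mid\alpha)^j]=\tau^{j/(1+(j-1)\rho)+o(1)}$, so their Lyapunov condition alone requires $\kappa\le(1+\rho)(1+2\rho)/(6\rho)$, which is less than $\kappa_1$. The table gives the rounded thresholds for three of their parameter choices, each with idiosyncratic standard deviation $2$.

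| $(\sigma_\alpha,\sigma_\gamma)$ | $\rho$ | Lyapunov bound | Gaussian | Stable | Inconsistent |
|---|---|---|---|---|---|
| $(1,1)$ | $1/6$ | $1.56$ | $[0,2]$ | none | none |
| $(2,2)$ | $1/3$ | $1.11$ | $[0,1.33]\cup(1.87,2]$ | $(1.33,1.87)$ | none |
| $(3,1)$ | $9/14$ | $0.97$ | $[0,1.05]$ | $(1.05,1.56)$ | $(1.56,2]$ |

Their simulations have $\log(1/\tau)/\log N$ equal to about $0.57$ and $0.87$, inside the Gaussian phase.

Perturbations change with the sample size, whereas CKS work with a fixed process. The next result shows that the impossibility persists under fixed-process asymptotics. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2.5.** *Consider the additive design with $T\asymp N$ and $\kappa_1<\kappa<\min(\kappa_2,1/\rho)$, and let $r$ be its rate. For every sequence $(\tilde\beta,\tilde r)$ there is a density $\phi^*$, not depending on the sample size and satisfying $|\phi^*/\phi-1|\le\delta$, with the following property. When the row effects are drawn from $\phi^*$, we have $\hat\beta-\beta^*=O_p(r)$, but at least one of the statements*
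$$\tilde r=O_p(r),\qquad (\tilde\beta-\beta^*)/\tilde r\xrightarrow{d}N(0,1)$$
*is false.*

## 3 Extension to Quantile Regressions

Let $V_{it}$ be an array as in Section 2, with quantile $\beta$ and rate $r$. Consider the location–scale model
$$Y_{it}=X_{it}'\mu+(X_{it}'\mathbf c)V_{it}.$$
The vectors $\mu$ and $\mathbf c$ are fixed. The regressors are i.i.d. with a fixed bounded law and are independent of $V$. The matrix $E[XX']$ is positive definite, and $X'\mathbf c$ is bounded below by a positive constant. The conditional $\tau$-quantile is then $X'\boldsymbol\beta$, where $\boldsymbol\beta=\mu+\mathbf c\beta$. Perturbing $V$ preserves this linear form, with coefficient $\boldsymbol\beta^*=\mu+\mathbf c\beta^*$.

**Corollary 3.1.** *Suppose that $V$ satisfies Assumptions 2.1 and 2.2. The quantile regression estimator satisfies $\hat{\boldsymbol\beta}-\boldsymbol\beta^*=O_p(r)$ under every $\delta$-perturbation of $V$. For each $j$ with $\mathbf c_j\ne0$, Theorems 2.1(ii) and 2.2 hold for the $j$th coefficient, with $|\mathbf c_j|r$ in place of $r$.*

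Thus the same obstruction affects every slope that enters the conditional scale.

## 4 Summary

Under Assumptions 2.1 and 2.2, the sample quantile cannot be improved locally in its rate or in the range of processes for which it permits Gaussian inference at that rate. A Lindeberg condition at the scale (2.1) describes this range exactly. For balanced panels, it gives the threshold $\rho=\sqrt5-2$ in the additive design of CKS and $\kappa=\sqrt2$ in their multiplicative design.

The results do not exclude conservative intervals or non-Gaussian critical values, and they do not quantify the distortion at a particular nominal level. We have not classified the boundary values of $\kappa$ omitted from Theorem 2.4.

# Appendix

We write $\lesssim$ for an inequality that eventually holds up to a constant. Likelihood ratios refer to the joint law of the observations, the row and column effects, and any randomization. We repeatedly use
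$$\ell(cx)\le\max(c,c^2)\,\ell(x)\quad(c\ge0),\qquad \ell(x+y)\le4\ell(x)+4\ell(y).$$
For i.i.d. variables $\zeta_i$, splitting at $|\zeta_i|=1$ gives
$$E\Big|\sum_{i\le N}(\zeta_i-E\zeta)\Big|\le\sqrt{NE\ell(\zeta)}+2NE\ell(\zeta).\tag{A.1}$$

## A Proof of Theorem 2.1

Part (i) follows from Lemmas A.1 and A.2 below.

For (ii), at each sample size one of the three terms in (2.1) is at least $1/3$. Suppose it is the row term. Let $\psi(x)=\max(-1,\min(x,1))$ and $g=(\delta/2)\{\psi(x)-E\psi(x)\}$. Since $\psi^2\le\ell$, this is a perturbation of type (R). Since $x\psi(x)=\ell(x)$, its shift in Lemma A.2 is
$$m=(\delta/2)NE\ell(x)\ge\delta/6 .$$
The column term is symmetric. If $k/s^2\ge1/3$, use type (E) with $c=\delta$. Assumption 2.2(ii) then gives $m=\delta\sqrt k/s+o(1)\ge\delta/6$.

In all cases $|\beta^*-\beta|\ge\delta r/7$ eventually. The events $\{|\tilde\beta-\beta|<\delta r/14\}$ and $\{|\tilde\beta-\beta^*|<\delta r/14\}$ are therefore disjoint. The total variation distance between $P$ and $P^*$ is at most $1/2$, so one of the two error probabilities is at least $1/4$. Choose the corresponding law at each sample size.

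For (iii), we have $k/s^2\to0$, so the row or column perturbation above applies. It gives $F^*(\beta)\ge(1+4\epsilon)\tau$ eventually, for some $\epsilon>0$. As $dF^*\le2\,dF$, the inequality $|F(y)/\tau-1|\le\epsilon$ implies $F^*(y)/\tau\ge1+2\epsilon$. Hence $\{|F(\tilde\beta)/\tau-1|\le\epsilon\}$ and $\{|F^*(\tilde\beta)/\tau-1|\le\epsilon\}$ are disjoint, and we conclude as in (ii). ∎

### A.1 Auxiliary Lemma: Linearization

**Lemma A.1.** *Under Assumptions 2.1 and 2.2(i), $Z\equiv\{S(\beta)-k\}/s=O_p(1)$. Uniformly over bounded $z$,*
$$S(\beta+zr)-S(\beta)=s\{z+o_p(1)\},\qquad \hat\beta\Big(\tau+\frac{zs}{NT}\Big)=\beta+r\{z-Z+o_p(1)\}.$$

*Proof.* Let $D_{it}$ be a square-integrable function of $(\alpha_i,\gamma_t,\varepsilon_{it})$. The Hoeffding residuals $D_{it}-E[D_{it}\mid\alpha_i]-E[D_{it}\mid\gamma_t]+ED$ are centered and uncorrelated across cells, with second moment at most $ED^2$.

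Let $\omega_{it}$ be the residual of $p_{it}$, and let $e_{it}=1\{Y_{it}\le\beta\}-p_{it}$. Then
$$1\{Y_{it}\le\beta\}-\tau=\frac{sx_i}{T}+\frac{sw_t}{N}+\omega_{it}+e_{it}.\tag{A.2}$$
The sum of $\omega_{it}+e_{it}$ has variance at most $k\le s^2$. With (A.1) and (2.1), this gives $Z=O_p(1)$.

Integrating Assumption 2.1(ii) by Gronwall's inequality shows that, for $y-\beta=o(b)$,
$$|TF(y\mid\alpha)-R|\lesssim\frac{|y-\beta|}{b}\,(R+k/N).\tag{A.3}$$
Fix $z$, and let $D_{it}=1\{Y_{it}\le\beta+zr\}-1\{Y_{it}\le\beta\}$. Since $r/b=s/k\to0$, we have $NT\,ED=s\{z+o(1)\}$ and $NT\,ED^2=O(s)$. Since $R+k/N=sx+2k/N$, (A.3) gives
$$\frac{T\,|E[D\mid\alpha]|}{s}\lesssim\frac sk|x|+\frac1N.\tag{A.4}$$
Consequently $NE\ell(TE[D\mid\alpha]/s)\lesssim s/k+1/N\to0$. By (A.1), the centered row projection of $\sum D_{it}$ is $o_p(s)$, and the same holds for columns. The residual sum has variance $O(s)=o(s^2)$.

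This proves the first expansion for fixed $z$. Monotonicity of $S$ makes it uniform on compact sets, and inversion gives the second. ∎

### A.2 Auxiliary Lemma: The Effect of a Perturbation

For perturbations of types (R), (C) and (E), respectively, define
$$m=NE[gx],\qquad m=TE[gw],\qquad m=\frac{c\,NT\,E[p(1-p)]}{s\sqrt k}.$$

**Lemma A.2.** *Every $\delta$-perturbation is contiguous with respect to $P$ and lies within total variation distance $1/2$ of it. Moreover, $|m|\le2\delta$ and $NT\{F^*(\beta)-\tau\}=sm$. Under Assumptions 2.1 and 2.2(i),*
$$\beta^*=\beta-r\{m+o(1)\}.$$

*Proof.* Bounding each Kullback–Leibler term by a chi-square divergence gives $\mathrm{KL}(P^*\|P)\le\delta^2$ for all three types. Pinsker's inequality bounds the total variation distance. Contiguity follows from $P^*(\mathcal A)\log\{1/P(\mathcal A)\}\le\delta^2+\log2$.

The formula for $F^*(\beta)$ is a direct calculation. For type (R), splitting at $|x|=1$ and applying Cauchy–Schwarz gives $NE|gx|\le2\delta$. Type (C) is symmetric. For type (E), $|m|\le\delta\sqrt k/s\le\delta$.

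Let $D$ be as in Lemma A.1. For type (R), (A.4) and $E|g|\le\delta/\sqrt N$ give
$$NT|E^*D-ED|\lesssim s\{(s/k)NE|gx|+E|g|\}=o(s).$$
For type (E), the left side is at most $\delta k^{-1/2}NT\,E|D|=o(s)$. Thus $NT\{F^*(\beta+zr)-\tau\}=s\{m+z+o(1)\}$ for every fixed $z$. Monotonicity of $F^*$ completes the proof. ∎

## B Proof of Theorem 2.2

It suffices to prove the conclusion along a further subsequence of any given subsequence. We may take $\epsilon\le1$. Interchanging rows and columns if necessary, we may also assume that one of the sets $\mathcal A=\{x>\epsilon\}$ and $\mathcal A=\{x<-\epsilon\}$ satisfies
$$NE[x;\mathcal A]\to a\ne0,\qquad N\pi\to\lambda\ge0,\qquad\text{where }\pi=P(\mathcal A).$$
Both limits are finite, because (2.1) gives $NE[|x|;\mathcal A]\le1/\epsilon$ and $N\pi\le1/\epsilon^2$.

For $0\le\theta\le\delta\epsilon/2$, let $g_\theta=\theta(1_{\mathcal A}-\pi)/(1-\pi)$. Eventually $|g_\theta|\le\delta$ and $NEg_\theta^2\le2\theta^2/\epsilon^2\le\delta^2$, so $g_\theta$ defines a perturbation $P_\theta$. By Lemma A.2, its quantile is $\beta-r\{a\theta+o(1)\}$.

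Let $K_N$ be the number of rows in $\mathcal A$. Under $P$ it converges in law to Poisson$(\lambda)$, and
$$\frac{dP_\theta}{dP}=(1+\theta)^{K_N}\Big(1-\frac{\theta\pi}{1-\pi}\Big)^{N-K_N}=(1+\theta)^{K_N}e^{-\theta\lambda}+o_p(1).$$
Lemma B.1 now applies. ∎

### B.1 Auxiliary Lemma: Poisson Submodels

In the next two lemmas, $\Theta\subset[0,\infty)$ is a bounded infinite set containing $0$, and $\lambda\ge0$. Neither lemma uses quantiles or clustering.

**Lemma B.1.** *For $\theta\in\Theta$, let $P_\theta$ be a sequence of laws with real parameter $\beta_\theta=\beta_0+r\{a\theta+o(1)\}$, where $a\neq0$. Suppose that, under $P_0$, counts $K_N$ converge in law to Poisson$(\lambda)$ and*
$$dP_\theta/dP_0=(1+\theta)^{K_N}e^{-\theta\lambda}+o_p(1).$$
*If $(\tilde\beta-\beta_\theta)/\tilde r$ is asymptotically centered Gaussian under $P_\theta$ for every $\theta\in\Theta$, then $\tilde r/r\xrightarrow{p}\infty$ under $P_0$.*

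*Proof.* Changing signs if necessary, take $a>0$. Put $A_N=(\tilde\beta-\beta_0)/\tilde r$ and $B_N=ar/\tilde r$. The $t$-statistic at $\theta$ is $A_N-\{\theta+o(1)\}B_N$.

The limiting likelihood ratio is positive and has mean one. By Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4), $P_\theta$ and $P_0$ are mutually contiguous. The $t$-statistics at $0$ and at any positive $\theta\in\Theta$ are therefore both tight under $P_0$, and so is $(A_N,B_N)$.

Let $(A,B,K)$ be any subsequential limit of $(A_N,B_N,K_N)$ under $P_0$. By Le Cam's third lemma (ibid., Theorem 6.6), the limit under $P_\theta$ is the same law reweighted by $(1+\theta)^Ke^{-\theta\lambda}$. Under this reweighted law, $A-\theta B$ is centered Gaussian. Lemma B.2 gives $B=0$, and hence $B_N\xrightarrow{p}0$. ∎

### B.2 Auxiliary Lemma: Nonexistence of a Gaussian Pivot

**Lemma B.2.** *Let $(A,B,K)$ have law $Q_0$, with $B\ge0$ and $K\sim\mathrm{Poisson}(\lambda)$. For $\theta\ge0$, let $dQ_\theta=(1+\theta)^Ke^{-\theta\lambda}\,dQ_0$. If $A-\theta B$ is centered Gaussian, possibly degenerate, under $Q_\theta$ for each $\theta\in\Theta$, then $B=0$ almost surely.*

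*Proof.* Expectations are under $Q_0$.

*Step 1: continuation.* Choose a positive $\theta_1\in\Theta$. Since $Q_0\le e^{\theta_1\lambda}Q_{\theta_1}$, both $A$ and $A-\theta_1B$ have all exponential moments under $Q_0$. Hence so does $B$. By Cauchy–Schwarz, $E[c^Ke^{c(|A|+B)}]<\infty$ for all $c\ge1$. For each real $u$, the functions
$$M(u,\theta)=E\big[(1+\theta)^Ke^{-\theta\lambda}e^{u(A-\theta B)}\big],\qquad v(\theta)=E\big[(1+\theta)^Ke^{-\theta\lambda}(A-\theta B)^2\big]$$
are therefore entire in $\theta$. The identity
$$M(u,\theta)=\exp\{u^2v(\theta)/2\}\tag{B.1}$$
holds on $\Theta$, which has an accumulation point. It thus holds for every $\theta\ge0$.

*Step 2: the variances are bounded.* Fix $\theta\ge0$. For $u>0$, the inequality $B\ge0$ and Cauchy–Schwarz give
$$M(u,\theta)\le c_\theta\,(Ee^{2uA})^{1/2}=c_\theta\,e^{u^2v(0)},$$
where $c_\theta$ does not depend on $u$. Letting $u\to\infty$ in (B.1) yields $v(\theta)\le2v(0)$.

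*Step 3: conclusion.* Suppose that $B$ is not almost surely zero. Then $\{B\ge b_0,\ A\le a_0\}$ has probability $\eta>0$ for some $b_0>0$ and $a_0$. Take $u=(\lambda+1)/b_0$. For every $\theta\ge0$,
$$e^{u^2v(0)}\ge M(-u,\theta)\ge e^{-\theta\lambda}E\big[e^{u(\theta B-A)}\big]\ge\eta\,e^{\theta-ua_0}.$$
This fails for large $\theta$. ∎

## C Proof of Theorem 2.3

Clearly (b) implies (c). If (a) fails, Theorem 2.2 applied along a subsequence shows that (c) fails. It remains to derive (b) from (a).

Choose $\epsilon_N\to0$ so slowly that $L(\epsilon_N)\le\epsilon_N^2$ eventually. Let $\bar x_i=x_i1\{|x_i|\le\epsilon_N\}$, and define $\bar w_t$ likewise. With probability tending to one, this truncation changes none of the variables. Passing to subsequences, assume that the type of perturbation is fixed and that
$$NE\bar x^2\to V_1,\qquad TE\bar w^2\to V_2,\qquad k/s^2\to V_3 .$$
By (2.1), $V_1+V_2+V_3=1$.

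Assumption 2.2(ii) gives $\sum\omega_{it}=o_p(s)$ and $\sum p_{it}^2=o_p(s^2)$. Also $\sum p_{it}=k+O_p(s)$ by (A.1) and (A.2). Hence
$$\Sigma\equiv\sum_{i,t}p_{it}(1-p_{it})=k+o_p(s^2).$$
By contiguity, all these statements in probability hold under $P^*$ as well.

*Step 1: normality.* Under type (R), $\sum\bar x_i$ has mean $m+o(1)$. Its variance tends to $V_1$, because $NE[|g|\bar x^2]\le\epsilon_NNE|gx|\to0$. Its summands are independent and bounded by $\epsilon_N$, so $\sum x_i-m\xrightarrow{d}N(0,V_1)$. Under the other types the same limit holds without the shift. The column sum is independent of the row sum and is treated in the same way.

Given the row and column effects, the $e_{it}$ are independent and bounded. The conditional variance of $\sum e_{it}/s$ is $\Sigma\{1+O(k^{-1/2})\}/s^2\xrightarrow{p}V_3$. The conditional mean is zero under types (R) and (C).

Under type (E) the conditional mean is $c\Sigma/(s\sqrt k)$, while $m=cE\Sigma/(s\sqrt k)$. If $V_3=0$, both tend to zero because $E\Sigma\le k$. If $V_3>0$, their difference tends to zero because $\Sigma-E\Sigma=o_p(s^2)$.

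The conditional Lindeberg theorem and (A.2) now give $Z-m\xrightarrow{d}N(0,1)$ under $P^*$. By Lemmas A.1 and A.2,
$$(\hat\beta-\beta^*)/r=m-Z+o_p(1)\xrightarrow{d}N(0,1).$$

*Step 2: the standard error.* By contiguity it suffices to work under $P$. A dot denotes summation over an index. By (A.2),
$$S_{i\cdot}(\beta)-T\tau=sx_i+e_{i\cdot}+u_i,\qquad u_i=\frac sN\sum_tw_t+\omega_{i\cdot}.$$
Here $\sum u_i^2=o_p(s^2)$, by (A.1) and Assumption 2.2(ii). Also $\sum x_i^2\xrightarrow{p}V_1$, since $\operatorname{Var}(\sum\bar x_i^2)\le\epsilon_N^2$.

Given the effects, the $e_{i\cdot}$ are independent and centered. Their variances $v_i$ sum to $\Sigma$, and their fourth moments are at most $3v_i^2+v_i$. Since $v_i\le p_{i\cdot}=k/N+sx_i+u_i$, we have $\max_iv_i=o_p(s^2)$. The conditional variances of $\sum e_{i\cdot}^2$ and $\sum sx_ie_{i\cdot}$ are therefore $o_p(s^4)$. It follows that
$$\sum_i\{S_{i\cdot}(\beta)-T\tau\}^2=s^2\{V_1+V_3+o_p(1)\}.\tag{C.1}$$

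To replace $\beta$ by $\hat\beta$, fix $M$ and put $D_{it}=1\{|Y_{it}-\beta|\le Mr\}$ and $d_i=TE[D_{it}\mid\alpha_i]$. Given the row effects, the entries within a row are i.i.d. Thus
$$E\Big[\sum_iD_{i\cdot}^2\,\Big|\,\alpha_1,\dots,\alpha_N\Big]\le\sum_i(d_i^2+d_i)=o_p(s^2),$$
by (A.4) and $E\sum d_i=O(s)$. On $\{|\hat\beta-\beta|\le Mr\}$ we have $|S_{i\cdot}(\hat\beta)-S_{i\cdot}(\beta)|\le D_{i\cdot}$. As $M$ is arbitrary, (C.1) holds at $\hat\beta$.

Adding the column analogue and subtracting $k$ gives $\hat s/s\xrightarrow{p}1$. Lemma A.1 then gives $\hat r/r\xrightarrow{p}1$. ∎

## D Proof of Theorem 2.4

We use Lemma D.1 below, which also defines $G,H,q,J,\Delta$ and $\chi$. A subscript $2$ denotes the corresponding column quantity. Write $\bar\Phi=1-\Phi$ and $h=\phi/\bar\Phi$. Recall that $h(z)=z_++O(1)$ and $\log\bar\Phi(z)=-z_+^2/2+O(\log(2+|z|))$.

*Step 1: Assumption 2.1.* Define $z_0$ by $\bar\Phi(z_0)=\tau$. Considering $z\le z_0$ and $z>z_0$ separately gives
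$$\phi(z)\lesssim z_0\{\bar\Phi(z)+\tau\}\quad(z\in\mathbb R),\qquad z\phi(z)\lesssim z_0^2\{\bar\Phi(z)+\tau\}\quad(z\ge0).\tag{D.1}$$
In the additive design, $F=\Phi$ and $b\sim1/z_0$, which gives part (i). The conditional laws are normal with fixed variances, so the first bound in (D.1) gives part (ii).

In the multiplicative design, $\alpha\gamma$ has the Bessel density $K_0(|y|)/\pi\sim e^{-|y|}/\sqrt{2\pi|y|}$. In its convolution with the law of $\sigma\varepsilon$, the region $|\sigma\varepsilon|>|y|/2$ contributes $O(e^{-y^2/(8\sigma^2)})$. Dominated convergence on the rest gives
$$f(y)\sim e^{\sigma^2/2}e^{-|y|}/\sqrt{2\pi|y|}.$$
Hence $b\to1$, $|\beta|\sim\log(1/\tau)\sim z_0^2/2$, and part (i) holds. For $y<0$ and $z=|y|/\sqrt{\alpha^2+\sigma^2}$, we have $F(y\mid\alpha)=\bar\Phi(z)$ and $f(y\mid\alpha)=z\phi(z)/|y|$. The second bound in (D.1) gives part (ii).

*Step 2: the additive design.* Take $U=\Phi(\alpha)$. If $\bar\Phi(a)=N^{-\xi}$ and $z=(|\beta|-\sqrt\rho\,a)/\sqrt{1-\rho}$, then
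$$G(N^{-\xi})=T\bar\Phi(z),\qquad H_N'(\xi)=\sqrt{\frac{\rho}{1-\rho}}\,\frac{h(z)}{h(a)}.$$
Since $a^2/(2\log N)\to\xi$ and $\beta^2/(2\log N)\to\kappa$, Lemma D.1 applies with
$$H(\xi)=1-\frac{(\sqrt\kappa-\sqrt{\rho\xi})_+^2}{1-\rho},\qquad q=\frac{(\sqrt{\kappa\rho}-\rho)_+}{1-\rho}.$$
Thus $q\le1/2$ exactly when $\kappa\le\kappa_1$, and $q<1$ exactly when $\kappa<1/\rho$. Both thresholds decrease in $\rho$, so either inequality for rows implies the same one for columns. For $\kappa\ge\rho$,
$$2-\kappa-H(1)=\frac{(1-\sqrt{\kappa\rho})^2}{1-\rho}.\tag{D.2}$$
If $\kappa>1/\rho$, Lemma D.1(d) gives the inconsistent phase.

Now let $\kappa<1/\rho$. For $\kappa>0$, the equation $H'(\xi)=1/2$ has the solution $\xi=\kappa/\kappa_1$. Therefore
$$\chi=\frac32-\frac{\kappa}{1+\rho}\quad\text{if }\kappa\le\kappa_1,\qquad \chi=H(1)\quad\text{if }\kappa\ge\kappa_1,$$
and the first formula also covers $\kappa=0$. For $\kappa>0$, the two branches agree at their junction, and each is strictly increasing in $\rho$ on its part of $(0,\min(1,1/\kappa))$. Hence $\chi_2\le\chi$, with strict inequality if $\rho_2<\rho$ and $\kappa>0$.

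Moreover, $\chi<2-\kappa$. On the first branch this follows from $\kappa\rho\le(1+\rho)^2/4<(1+\rho)/2$, and on the second from (D.2). As $k=N^{2-\kappa+o(1)}$, (D.4) and Lemma D.1(a) give Assumption 2.2(i).

Next, $Ep^2$ is the probability that two standard normal variables with correlation $\rho+\rho_2<1$ both lie below $\beta$. Considering their sum gives
$$Ep^2\le\bar\Phi\big(|\beta|\sqrt{2/(1+\rho+\rho_2)}\big)=o(\tau),$$
which proves Assumption 2.2(ii).

If $\kappa\le\kappa_1$, parts (a) and (b) of Lemma D.1 give $L(\epsilon)\to0$. Suppose that $\kappa>\kappa_1$. Then $H(1)-(1-\kappa/2)$ has the sign of $\kappa_2-\kappa$, while $\sqrt k=N^{1-\kappa/2+o(1)}$. If $\kappa>\kappa_2$, both $J$ and $J_2$ are $o(\sqrt k)$, and again $L(\epsilon)\to0$. If $\kappa<\kappa_2$, then $\sqrt k=o(J)$, and Step 4 applies.

*Step 3: the multiplicative design.* Let $0<\kappa<2$ and $U=2\bar\Phi(|\alpha|)$. If $2\bar\Phi(a)=N^{-\xi}$ and $z=|\beta|/\sqrt{a^2+\sigma^2}$, then
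$$G(N^{-\xi})=T\bar\Phi(z),\qquad H_N'(\xi)=\frac{h(z)\,za}{h(a)(a^2+\sigma^2)}.$$
Lemma D.1 applies to rows and columns with $H(\xi)=1-\kappa^2/(4\xi)$ and $q=\kappa^2/4<1$.

Here $\chi=3/2-\kappa/\sqrt2$ for $\kappa\le\sqrt2$, and $\chi=1-\kappa^2/4$ otherwise. In both cases $\chi<2-\kappa$, which gives Assumption 2.2(i). Since $H(1)>1-\kappa/2$, we have $\sqrt k=o(J)$. By (D.3), $NT\,Ep^2\le k=o(s^2)$, which is Assumption 2.2(ii).

For $\kappa\le\sqrt2$, parts (a) and (b) of the lemma give the Gaussian phase. For $\kappa>\sqrt2$, Step 4 applies.

*Step 4: the stable limit.* We now have $1/2<q<1$ and $\sqrt k=o(J)$. In the additive design with $\rho_2<\rho$, we also have $\Delta_2=o(J)$. In the symmetric cases, $J_2=(N/T)G(1/T)\asymp J$ by (D.5). Thus (D.3), (D.4) and Lemma D.1(c) give $s\asymp J$.

Pass to a subsequence along which $J/s\to c>0$ and $J_2/s$ converges. Apply Lemma D.1(c) with $\psi(x)=e^{\mathrm iux}-1-\mathrm iux$. It follows that $\sum x_i$ converges to the mean-zero stable law with Lévy density $\nu c^\nu y^{-\nu-1}$, where $\nu=1/q$. The independent column sum either has a limit of the same form or is negligible by (A.1) and (D.4). The other terms in (A.2) are negligible because $k=o(s^2)$.

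Hence $Z$ has a stable limit with Lévy density $c'y^{-\nu-1}$ for some $c'>0$. Taking $\psi=\ell$ and using (2.1),
$$1=c'\int_0^\infty\ell(y)y^{-\nu-1}\,dy=\frac{c'}{(2-\nu)(\nu-1)}.$$
So the limit does not depend on the subsequence. Lemma A.1 transfers it to $(\beta-\hat\beta)/r$. Taking $\psi(x)=(|x|-\epsilon)_+$ shows that $\liminf L(\epsilon)>0$. This completes parts (i) and (iii).

*Step 5: part (ii).* Taking square roots and rearranging,
$$\kappa_1<\kappa_2\iff 2(1-\rho)<(1+\rho)^2\iff\rho>\sqrt5-2 .$$
If $\rho\le\sqrt5-2$, then $1/\rho>2$, so every $\kappa\in[0,2]$ is Gaussian. Every subsequence of an intermediate sequence has a further subsequence along which $\kappa$ exists, which proves sufficiency.

If $\rho>\sqrt5-2$, the stable interval is nonempty, since $\kappa_1<1/\rho$. It lies in $(0,2)$, since $\sqrt\rho+\sqrt{1-\rho}\le\sqrt2$ implies $\kappa_2\le2$. Theorem 2.2 proves necessity. ∎

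### D.1 Auxiliary Lemma: The Contribution of the Worst Rows

Let $T\asymp N$ and $k=N^{2-\kappa+o(1)}$. Suppose that $R=G(U)$, where $U$ is uniform on $(0,1)$ and $G:(0,1)\to(0,T]$ is decreasing and differentiable. Put $H_N(\xi)=\log G(N^{-\xi})/\log N$. Suppose that $H_N\to H$ and $H_N'\to H'$ locally uniformly on $(0,\infty)$, where $H$ is concave and continuously differentiable. Define
$$q=H'(1),\qquad J=G(1/N),\qquad \chi=\sup_{0<\xi\le1}\{H(\xi)+(1-\xi)/2\},$$
$$\Delta=\big(NE[R^2;U>1/N]\big)^{1/2}+NE[R;U\le1/N].$$

Two sets of bounds hold for every $q$. First, $ER/s\le\sqrt k/N\to0$. Since $P(R\ge J)\ge1/N$, (2.1) gives $J\le s+ER$. Thus
$$ER=o(s),\qquad J\le\{1+o(1)\}s.\tag{D.3}$$
Second, Cauchy–Schwarz gives $\sqrt N\,ER\le\Delta$. Hence, for any $a>0$,
$$NE\ell\Big(\frac{R+ER}{a}\Big)\lesssim\frac{\Delta^2}{a^2}+\frac\Delta a,\qquad\text{and consequently}\qquad s\lesssim\sqrt k+\Delta+\Delta_2.\tag{D.4}$$

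**Lemma D.1.**

(a) *If $q<1$, then $J\le\Delta\le N^{\chi+o(1)}$. If also $J=o(s)$, then $NE[|x|;|x|>\epsilon]\to0$ for every $\epsilon>0$.*

(b) *If $q\le1/2$, then $J=o(s)$.*

(c) *If $1/2<q<1$, then $\Delta=O(J)$. If also $J/s\to c>0$, then $NE\psi(x)\to\int_0^\infty\psi(cv^{-q})\,dv$ for every continuous $\psi$ with $|\psi|\lesssim\ell$.*

(d) *If $q>1$ and $H(1)<2-\kappa$, then $\liminf s/k>0$.*

*Proof.* Integrating $H_N'$ near $1$ gives
$$G(v/N)/J\to v^{-q}\quad\text{locally uniformly in }v>0.\tag{D.5}$$
By monotonicity, $NE[R^j;N^{-\xi}<U\le N^{-\xi+\eta}]\le N^{1-\xi+\eta+jH_N(\xi)}$. Summing over a finite grid and letting its mesh $\eta$ tend to zero yields
$$NE[R^j;U>1/N]\le N^{\sup_{0<\xi\le1}\{1-\xi+jH(\xi)\}+o(1)},\qquad j=1,2.\tag{D.6}$$

(a) Choose $q_+\in(q,1)$. Choose $W>1$ so large that $TN^{1-W}=o(J)$. By concavity, eventually $H_N'\le q_+$ on $[1,W]$. Thus $G(v/N)\le Jv^{-q_+}$ for $N^{1-W}\le v\le1$. Using $G\le T$ for smaller $v$, we obtain, for fixed $v_0\le1$,
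$$\int_0^{v_0}G(v/N)\,dv\le J\Big\{\frac{v_0^{1-q_+}}{1-q_+}+o(1)\Big\}.\tag{D.7}$$
Together with (D.6), this gives the upper bound on $\Delta$. The lower bound follows from monotonicity. If $J=o(s)$, then by (D.3) the event $|x|>\epsilon$ eventually implies $U\le1/N$ and $|x|\le R/s$. Hence $NE[|x|;|x|>\epsilon]=O(J/s)\to0$.

(b) Suppose that $J/s\to c>0$ along a subsequence. By (2.1), (D.3), (D.5) and Fatou's lemma,
$$1\ge\liminf NE\ell(x)\ge\int_1^\infty\ell(cv^{-q})\,dv=\infty,$$
a contradiction.

(c) Choose $q_-\in(1/2,q)$ and $\xi_0>0$ with $2q_-(1-\xi_0)>1$. Eventually $H_N'\ge q_-$ on $[\xi_0,1]$, so $G(v/N)\le Jv^{-q_-}$ for $1\le v\le N^{1-\xi_0}$. Larger values of $v$ contribute at most $J^2N^{1-2q_-(1-\xi_0)}=o(J^2)$ to the integral of $G(v/N)^2$. Thus, for fixed $v_1\ge1$,
$$\int_{v_1}^NG(v/N)^2\,dv\le J^2\Big\{\frac{v_1^{1-2q_-}}{2q_--1}+o(1)\Big\}.\tag{D.8}$$
With (D.7), this gives $\Delta=O(J)$. Next,
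$$\sqrt N\,ER\le N^{-1/2}\int_0^{v_1}G(v/N)\,dv+\Big(\int_{v_1}^NG(v/N)^2\,dv\Big)^{1/2}.$$
As $v_1$ is arbitrary, $\sqrt N\,ER=o(J)$. Finally,
$$NE\psi(x)=\int_0^N\psi\Big(\frac{G(v/N)-ER}{s}\Big)\,dv .$$
The integrand converges locally uniformly by (D.5). It is bounded by a multiple of $\ell(G(v/N)/s)+(ER/s)^2$. The bounds (D.7), (D.8) and $N(ER/s)^2\to0$ control both tails of the integral.

(d) By concavity and (D.6), $NE[R;U>1/N]\le N^{H(1)+o(1)}=o(k)$. With probability tending to $e^{-1}$, no row has $U_i\le1/N$. Hence $\liminf P(\sum R_i\le k/2)\ge e^{-1}$. But (A.1) gives $E|\sum R_i-k|\le3s$. ∎

## E Proof of Theorem 2.5

We place infinitely many perturbations in one density and choose their sizes at random, a device used for individual lower bounds by Antos and Lugosi (1998).

*Step 1: the densities.* Let $\pi_0=\Phi(1)-\Phi(0)$. Choose a subsequence $N_j$ along which $J/s\to c>0$, and put $\mathcal A_j=\{a:1/N_j<\Phi(a)\le2/N_j\}$. The lengths of these intervals tend to zero. By thinning the subsequence, we may assume that they are disjoint subsets of $(-\infty,0)$, that their lengths are summable, and that $\sum_j1/N_j\le\pi_0$.

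Let $\Theta=\{0,\delta,\delta/2,\delta/3,\dots\}$. For $\theta\in\Theta^{\mathbb N}$, define
$$\phi_\theta=\phi\cdot\Big\{1+\sum_j\theta_j\Big(1_{\mathcal A_j}-\frac{1_{[0,1]}}{N_j\pi_0}\Big)\Big\}.$$
This is a density, and $|\phi_\theta/\phi-1|\le\delta$. A subscript $\theta$ refers to the design with this row density.

The ratio $\phi_\theta/\phi$ equals one outside a set $\mathcal B$ of finite Lebesgue measure that does not depend on $\theta$. In the original design, $\alpha$ given $Y=y$ has law $N(\sqrt\rho\,y,1-\rho)$. By dominated convergence,
$$\sup_\theta|f_\theta(y)/\phi(y)-1|\le P(\alpha\in\mathcal B\mid Y=y)\to0\quad\text{as }y\to-\infty .$$
Uniformly in $\theta$, it follows that $\beta_\theta-\beta=o(b)$, and that $f_\theta(y)\sim\phi(\beta)$ whenever $y-\beta=o(b)$.

The conditional laws given $\alpha$ are unchanged, and the conditional densities given $\gamma$ change by factors in $[1/2,3/2]$. Thus Assumption 2.1 holds under $P_\theta$. By (A.3), $R_\theta\lesssim R+ER$ and $C_\theta\lesssim C+EC$. Then (D.4) and $\sqrt k+\Delta+\Delta_2=O(s)$ give $s_\theta=O(s)$. Theorem 2.1(i) yields $\hat\beta-\beta_\theta=O_p(r)$ for every $\theta$.

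*Step 2: one coordinate is a Poisson submodel.* At sample size $N=N_j$, fix all coordinates other than the $j$th. They may be chosen differently for each $j$. Index the laws by the value $\vartheta\in\Theta$ of the $j$th coordinate.

Let $K$ and $K'$ count the row effects in $\mathcal A_j$ and $[0,1]$. Let $\pi'\ge\pi_0/2$ be the probability of $[0,1]$ at $\vartheta=0$. Then $K\xrightarrow{d}\mathrm{Poisson}(1)$ and $K'/(N\pi')\xrightarrow{p}1$ under $P_0$, so
$$\frac{dP_\vartheta}{dP_0}=(1+\vartheta)^K\Big(1-\frac{\vartheta}{N\pi'}\Big)^{K'}=(1+\vartheta)^Ke^{-\vartheta}+o_p(1).$$
For $y-\beta=o(b)$, (A.3), (D.3) and (D.5) give
$$NT\{F_\vartheta(y)-F_0(y)\}=\vartheta\Big\{(1+o(1))\int_1^2G(v/N)\,dv+O(k/N)\Big\}=\vartheta s\{a+o(1)\},$$
where $a=c\int_1^2v^{-q}\,dv>0$. Evaluate this at $y=\beta_\vartheta$ and use the density approximation from Step 1. We obtain $\beta_\vartheta=\beta_0-r\{a\vartheta+o(1)\}$. The submodel therefore has the form required by Lemma B.1.

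*Step 3: choosing $\theta$.* Suppose that both statements in the theorem hold for every $\theta$. Give the coordinates an i.i.d. prior $\Pi$ with $\Pi(0)=1/2$ and positive mass at every point of $\Theta$.

At sample size $N_j$, let $d_j(\theta)$ be the Kolmogorov distance of the $t$-statistic from $N(0,1)$, and let $u_j(\theta)=P_\theta(\tilde r>Mr)$. Dominated convergence gives $E_\Pi d_j\to0$. Dominated convergence and the reverse Fatou lemma give an $M$ with $\limsup_jE_\Pi u_j<1/8$.

By Markov's inequality, for each large $j$ we can choose the other coordinates $\theta_{-j}$ so that
$$u_j(0,\theta_{-j})\le\tfrac12,\qquad\sum_{\vartheta\in\Theta}\Pi(\vartheta)\,d_j(\vartheta,\theta_{-j})\le3E_\Pi d_j .$$
Indeed, these requirements fail with prior probabilities at most $1/2$ and $1/3$.

Along the resulting submodels, the $t$-statistic converges to $N(0,1)$ for every $\vartheta\in\Theta$. Lemma B.1 gives $\tilde r/r\xrightarrow{p}\infty$ at $\vartheta=0$, contradicting the first requirement. ∎

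## F Proof of Corollary 3.1

Given $V$, one can simulate $X$ and construct $Y$. An estimator $\tilde{\boldsymbol\beta}_j$ with standard error $\tilde r$ then gives the randomized estimator $(\tilde{\boldsymbol\beta}_j-\mu_j)/\mathbf c_j$ of $\beta$, with standard error $\tilde r/|\mathbf c_j|$. The $t$-statistic changes at most in sign. This proves the lower bounds.

For the upper bound, Knight's identity shows that $(\hat{\boldsymbol\beta}-\boldsymbol\beta)/r$ minimizes the convex function $z'W+\Gamma(z)$, where
$$W=\frac1s\sum_{i,t}X_{it}\big(1\{V_{it}\le\beta\}-\tau\big),$$
$$\Gamma(z)=\frac1s\sum_{i,t}\int_0^{X_{it}'z}\Big(1\Big\{V_{it}\le\beta+\frac{ru}{X_{it}'\mathbf c}\Big\}-1\{V_{it}\le\beta\}\Big)\,du .$$
The vector $W-Z\,EX$ has second moment $O(k/s^2)$, so $W=O_p(1)$.

Fix $z$ and condition on $V$. By Lemma A.1, the conditional mean of $\Gamma(z)$ converges in probability to $\frac12z'E[XX'/(X'\mathbf c)]z$. For some fixed $M$, its conditional variance is at most a multiple of
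$$s^{-2}\{S(\beta+Mr)-S(\beta-Mr)\}=O_p(1/s).$$
Pointwise convergence in probability of convex functions is uniform on compact sets. The limit is a positive definite quadratic form, so the minimizer is $O_p(1)$. Lemma A.2 extends the bound to every $\delta$-perturbation. ∎
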